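# The Exact Worst-Case Rate of Tyler's Fixed-Point Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyler's M-estimator of $m$ points in $\mathbf R^n$ is usually computed by a fixed-point iteration. Cederberg (2026) proved that the objective gap $\Delta_k$ after $k$ steps is $\mathcal O(1/k)$, with a constant that grows at least linearly in the condition number $\kappa$ of the estimator. We remove $\kappa$ from the rate and show that the worst case is governed by $g=\gcd(m,n)$. Over all samples with a given bound on the initial gap, the largest value of $k\Delta_k$ tends to exactly $n(g^2-1)/12$. The upper bound is explicit and non-asymptotic, and it requires only that the objective be bounded below. When $g=1$, it gives global linear convergence at a rate that does not depend on the sample. We also prove that $\Delta_k\le n\log^2\kappa/(4k+8)$, which improves the earlier bound for every sample and every $k$. Here the constant $1/4$ can be replaced asymptotically by $1/16$, and by nothing smaller.

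## 1 INTRODUCTION

Sample covariance matrices are unreliable for heavy-tailed data. A standard alternative is the M-estimator of Tyler (1987), which uses only the directions of the observations. For nonzero $x_1,\dots,x_m\in\mathbf R^n$, it is a positive definite fixed point $\Sigma^\star$ of the iteration

$$\Sigma_{k+1}=\frac nm\sum_{i=1}^m\frac{x_ix_i^T}{x_i^T\Sigma_k^{-1}x_i},\tag{1}$$

or equivalently a minimizer of

$$G(\Sigma)=\log\det\Sigma+\frac nm\sum_{i=1}^m\log(x_i^T\Sigma^{-1}x_i).$$

Cederberg (2026) gave the first deterministic global bound on the gap $\Delta_k=G(\Sigma_k)-\inf G$. That bound diverges as the estimator becomes ill-conditioned, even if the initial gap stays bounded.

We show that the iteration does not deteriorate in this way. Let $g=\gcd(m,n)$. Whenever $G$ is bounded below and $\Delta_k>0$,

$$k\le\frac{n(g^2-1)}{12\,\Delta_k}+mn\Big(2+\log\frac mg\Big)\log\frac{\Delta_0}{\Delta_k}+\frac{nm^2}{g^2}\,\Delta_0\tag{2}$$

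(Theorem 1). The sample enters only through the gaps. The coefficient $n(g^2-1)/12$ is optimal for every pair $m>n\ge2$, and neither of the other terms can be dropped (Theorem 3). For bounds that must be independent of $m$, we show that the correct order is $n\log^2\kappa/k$, where $\kappa$ is the condition number of $\Sigma^\star$, and that the best asymptotic constant is $1/16$ (Theorems 2 and 3).

### 1.1 Related work and outline

**Tyler's M-estimator.** Franks and Moitra (2020) and Lau and Ramachandran (2025) view (1) as alternating scaling of a frame. They prove linear convergence, with high probability, for random elliptical samples. Garner et al. (2023) study local acceleration using a reformulation in terms of sample weights, which we also adopt. Lerman and Zhang (2026) and Holmes (2027) treat samples on the boundary of the existence condition. The results closest to ours are stated in §2.1.

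**Scaling algorithms and capacity bounds.** Several of our ideas have precedents in this literature.

1. Kwok et al. (2018) bound the capacity of a frame in terms of its imbalance, with a constant polynomial in $m$ and $n$. Gurvits et al. (2024) bound the capacity of a real stable polynomial at an *integer* target by a product with one factor for each subset size. Our inequality (7) is a counterpart for the fractional target $n/m$, with a different proof.
2. Casazza et al. (2012) use coprimality to prove linear convergence of a different algorithm, gradient descent on the frame potential, from a nearly tight frame.
3. For Sinkhorn's algorithm, Dvurechensky et al. (2018) combine convexity with Pinsker's inequality. The first part of Theorem 2 adapts their argument. Wang (2026) proves an $\mathcal O(1/k)$ rate without exact scalability, with constants that depend on the matrix. His test of the marginal error against a vector of block depths is analogous to our Lemma 2.
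4. Our slowest example is modeled on the logarithmically separating blocks that Haiden et al. (2017) found for semistable gradient flows.

**Outline.** §2 collects background. §3 splits each iteration into two scaling steps and bounds their progress. §4 contains the rates and the matching lower bounds, and §5 concludes. Two longer proofs are in the appendices.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Tyler's M-estimator

**Setting.** Throughout, $m>n\ge2$, the $x_i$ are nonzero and span $\mathbf R^n$, and $\Sigma_0\succ0$ is arbitrary. We write

$$c=\frac nm,\qquad p=\frac ng,\qquad q=\frac mg,\qquad A=\sqrt{\frac{n(g^2-1)}{12}},\qquad B=mn(2+\log q).$$

We also put $G^\star=\inf G$ and $d_k=G(\Sigma_k)-G(\Sigma_{k+1})$.

The infimum $G^\star$ is finite if and only if every subspace $V$ contains at most $m\dim V/n$ of the points (Barthe, 1998). If the inequality is strict for all proper nonzero $V$, a minimizer exists (Kent and Tyler, 1988). This covers samples in *general position*, meaning that any $n$ of the points are independent. For invertible $L$ and nonzero scalars $t_i$, the substitution $x_i\to t_iLx_i$, $\Sigma_k\to L\Sigma_kL^T$ preserves (1) and all gaps. We use it to normalize.

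When a minimizer $\Sigma^\star$ exists, we fix one and define

$$\ell_k=\log\frac{\lambda_{\max}(\Sigma_k^{-1}\Sigma^\star)}{\lambda_{\min}(\Sigma_k^{-1}\Sigma^\star)},\qquad \ell=\ell_0 .$$

Thus $\ell=\log\kappa$ if $\Sigma_0=I$.

**Existing convergence results.** For $\Sigma_0=I$ and $\mathbf{Tr}\,\Sigma^\star=n$, Cederberg (2026, Theorem 1) proves

$$\Delta_k\le\frac{8nCR^2}{k+2},\qquad C=\frac{a_0-\log a_0-1}{2\log^2a_0},\qquad a_0=\frac1{\lambda_{\min}(\Sigma^\star)}.\tag{3}$$

Here $R$ bounds the geodesic distance from $\Sigma^\star$ over a set containing $I$, so $R^2\ge\|\log\Sigma^\star\|_F^2\ge\ell^2/2$. Also $a_0\ge\max\{1,\kappa/n\}$ and $C\ge1/4$.

For a fixed sample satisfying the strict subspace condition, convergence is eventually linear, at a rate that depends on the sample. Holmes (2027) describes how this rate degenerates near a sample for which exactly one proper nonzero subspace, of dimension $\nu$, attains equality. At such a sample, his expansions give $k\Delta_k\to\nu(n-\nu)/n$. When $g=2$ this equals $A^2$, so the lower bound $A^2$ is essentially his in that case. These results concern individual samples and their perturbations, whereas (2) is uniform over all samples.

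### 2.2 Weights and leverage scores

For $u\in\mathbf R^m$, let

$$S(u)=c\sum_ie^{u_i}x_ix_i^T,\qquad \Phi(u)=\log\det S(u)-c\,\mathbf 1^Tu .$$

The vectors $v_i=(ce^{u_i})^{1/2}S(u)^{-1/2}x_i$ satisfy $\sum_iv_iv_i^T=I$. Their squared norms $\tau_i(u)$ are the *leverage scores*, and they sum to $n$. Differentiation gives

$$\nabla\Phi=\tau-c\mathbf 1,\qquad \nabla^2\Phi=\mathbf{diag}(\tau)-\big[(v_i^Tv_j)^2\big]_{ij}.\tag{4}$$

The Hessian has zero row sums and nonpositive off-diagonal entries, so $\Phi$ is convex. Adding a multiple of $\mathbf 1$ to $u$ does not change $\Phi$.

We write $\mathbf 1_T$ for the indicator vector of $T$, and $\operatorname{osc}y=\max_iy_i-\min_iy_i$. For positive vectors with equal sums, $\mathrm{KL}(a\|b)=\sum_ia_i\log(a_i/b_i)$. For Bernoulli laws with means $\theta$ and $\theta'$, we denote this divergence by $\mathrm{kl}(\theta\|\theta')$.

## 3 TYLER'S FIXED-POINT ITERATION AS ALTERNATING SCALING

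Define

$$u_{k,i}=-\log(x_i^T\Sigma_k^{-1}x_i),\qquad \tau_k=\tau(u_k),\qquad r_k=\tau_k/c,\qquad M_k=\Sigma_k^{-1/2}\Sigma_{k+1}\Sigma_k^{-1/2}.$$

Then $\Sigma_{k+1}=S(u_k)$, $u_{k+1}=u_k-\log r_k$ and $\mathbf{Tr}\,M_k=n$. The following lemma is the frame version of familiar facts about Sinkhorn's algorithm.

**Lemma 1.** *For all $k\ge0$,*

$$G(\Sigma_k)-\Phi(u_k)=-\log\det M_k\ge\mathrm{KL}(\tau_k\|c\mathbf 1),\qquad \Phi(u_k)-G(\Sigma_{k+1})=\mathrm{KL}(c\mathbf 1\|\tau_k).$$

*Hence $d_k\ge\sum_i(\tau_{k,i}-c)\log r_{k,i}$. Moreover, $d_{k+1}\le d_k$, $G(S(u))\le\Phi(u)$ for all $u$, and $\inf\Phi=G^\star$.*

*Proof.* Both equalities follow from $G(\Sigma_k)=\log\det\Sigma_k-c\mathbf 1^Tu_k$. Let $\varphi$ be convex on $(0,\infty)$, so that $\varphi^\circ(t)=t\varphi(1/t)$ is also convex. We claim that

$$\mathbf{Tr}\,\varphi^\circ(M_k)\ \ge\ c\sum_i\varphi(r_{k,i})\ \ge\ \mathbf{Tr}\,\varphi^\circ(M_{k+1}).$$

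Let $\xi_i$ be the unit vector along $\Sigma_k^{-1/2}x_i$. Then $M_k=c\sum_i\xi_i\xi_i^T$ and $r_{k,i}=\xi_i^TM_k^{-1}\xi_i$. Jensen's inequality gives $\varphi(r_{k,i})\le\xi_i^T\varphi(M_k^{-1})\xi_i$, and summing over $i$ proves the left inequality.

For the right one, note that $M_{k+1}=\sum_iv_iv_i^T/r_{k,i}$, with the $v_i$ evaluated at $u_k$. The eigenvalue of a unit eigenvector $w$ is therefore an average of the numbers $1/r_{k,i}$ with weights $(w^Tv_i)^2$. Applying Jensen's inequality and summing over an orthonormal eigenbasis gives

$$\mathbf{Tr}\,\varphi^\circ(M_{k+1})\le\sum_i\tau_{k,i}\,\varphi^\circ(1/r_{k,i})=c\sum_i\varphi(r_{k,i}).$$

The choice $\varphi(t)=t\log t$ yields $-\log\det M_k\ge\mathrm{KL}(\tau_k\|c\mathbf 1)\ge-\log\det M_{k+1}$. The choice $\varphi(t)=-\log t$ shows that $\mathrm{KL}(c\mathbf 1\|\tau_k)$ is nonincreasing. So both parts of $d_k$ are nonincreasing.

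Finally, $\Phi(u)-G(S(u))=\mathrm{KL}(c\mathbf 1\|\tau(u))\ge0$ for every $u$, and $G(\Sigma_0)\ge\Phi(u_0)$ for every $\Sigma_0$. The two infima therefore agree. □

Let $\delta_k=\frac12\|\tau_k-c\mathbf 1\|_1$. Call $h\in\mathbf R^m$ a *staircase* if it takes each value $(g+1)/2-s$, for $s=1,\dots,g$, exactly $q$ times. A staircase satisfies $c\|h\|_2^2=A^2$, which is where this constant comes from.

**Lemma 2.** *We have $\delta_k^2\le nd_k/4$. For every $h\in\mathbf R^m$,*

$$\big(h^T(\tau_k-c\mathbf 1)\big)^2\le d_k\Big(c\|h\|_2^2+\tfrac12\|h\|_\infty^2\delta_k\Big).\tag{5}$$

*If $h$ is a staircase, then $|h^T(\tau_k-c\mathbf 1)|\le A\sqrt{d_k}+gd_k/8$.*

*Proof.* Drop the index $k$. The logarithmic mean is at most the arithmetic mean, so Lemma 1 gives $d\ge\sum_i2(\tau_i-c)^2/(\tau_i+c)$. By Cauchy–Schwarz,

$$\big(h^T(\tau-c\mathbf 1)\big)^2\le d\sum_ih_i^2\,\frac{\tau_i+c}2 .$$

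Taking $h_i=\pm1/2$ with the sign of $\tau_i-c$ gives the first claim. Inequality (5) follows from $\sum_ih_i^2(\tau_i-c)\le\|h\|_\infty^2\delta$.

For a staircase, the right side of (5) is at most $A^2d+(g-1)^2\sqrt n\,d^{3/2}/16$. This is at most $(A\sqrt d+gd/8)^2$, because $A\ge(g-1)\sqrt n/4$. □

## 4 CONVERGENCE ANALYSIS

Our aim is to bound $\Delta_k$ by the one-step decrease $d_k$ without using the distance to a minimizer. We first reduce an arbitrary change of weights to changes along single sets.

**Lemma 3.** *Write $y\in\mathbf R^m$ as $y=b\mathbf 1+\sum_{j=1}^{m-1}a_j\mathbf 1_{T_j}$, where $a_j\ge0$ and the nested sets $T_j$ index the $j$ largest entries of $y$. Then for every $u$,*

$$\Phi(u+y)-\Phi(u)\ge\sum_{j=1}^{m-1}\big(\Phi(u+a_j\mathbf 1_{T_j})-\Phi(u)\big).$$

*Proof.* For $T\subseteq T'$, (4) gives

$$\mathbf 1_T^T\,\nabla^2\Phi\,\mathbf 1_{T'}=\sum_{i\in T,\ j\notin T'}(v_i^Tv_j)^2\ge0$$

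at every point. So if $y'$ and $y''$ are nonnegative combinations of the $\mathbf 1_{T_j}$, then

$$\Phi(u+y'+y'')-\Phi(u+y')-\Phi(u+y'')+\Phi(u)=\int_0^1\!\!\int_0^1y'^T\nabla^2\Phi(u+sy'+ty'')\,y''\,ds\,dt\ge0 .$$

The claim follows by induction on the number of sets. □

The arithmetic of $m$ and $n$ enters through the numbers

$$\theta_j=cj-\lceil cj\rceil+1\in\{1/q,2/q,\dots,1\},\qquad 1\le j\le m-1 .$$

Since $c=p/q$ is in lowest terms, $\theta_j=1$ exactly for $j=q,2q,\dots,(g-1)q$, and every other value occurs $g$ times. Therefore

$$\sum_{j:\,\theta_j<1}\frac1{\theta_j(1-\theta_j)}=2m\sum_{a=1}^{q-1}\frac1a\le2m(1+\log q).\tag{6}$$

The next lemma uses the extremal argument of Hoeffding (1956) for sums of Bernoulli variables.

**Lemma 4.** *Let $|T|=j$, and suppose that $\sum_{i\in T}\tau_i(u)\ge cj-t$ with $0\le t<\theta_j$. Then for $a\ge0$,*

$$\Phi(u+a\mathbf 1_T)-\Phi(u)\ \ge\ \log\big(1+(\theta_j-t)(e^a-1)\big)-\theta_ja\ \ge\ -\mathrm{kl}(\theta_j\|\theta_j-t).$$

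*Proof.* Let $\lambda_1,\dots,\lambda_n\in[0,1]$ be the eigenvalues of $\sum_{i\in T}v_iv_i^T$, and let $f(\lambda)=\log(1+\lambda(e^a-1))$. The left side equals $\sum_lf(\lambda_l)-cja$.

As $f$ is nondecreasing, we may lower the $\lambda_l$ until their sum is $cj-t$. As $f$ is concave, the minimum of $\sum_l f(\lambda_l)$ on this slice of the cube is attained at a vertex. Each vertex consists of $cj-\theta_j$ ones, one further entry $\theta_j-t$, and zeros. Since $f(0)=0$ and $f(1)=a$, the first inequality follows. The second is Jensen's inequality for the logarithm, with weights $\theta_j$ and $1-\theta_j$. □

### 4.1 A rate that does not depend on the sample

**An error bound.** The following lemma is the main step. Since $d_k$ is observable, it is also a rigorous stopping criterion.

**Lemma 5.** *If $d_k\le1/(nq^2)$, then $G$ is bounded below and $\Delta_k\le A\sqrt{d_k}+Bd_k/2$.*

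*Proof.* Drop the index $k$ from $d$, $\delta$ and $\tau$, and order the points so that $\tau_1\le\dots\le\tau_m$. Let $t_j=\sum_{i\le j}(c-\tau_i)$. Every set of $j$ points has total leverage at least $cj-t_j$. By Lemma 2,

$$0\le t_j\le\delta\le\frac1{2q}\le\frac{\theta_j}2 .$$

Applying Lemmas 3 and 4 to an arbitrary $y$ gives

$$\Phi(u_k)-G^\star\le\sum_{j=1}^{m-1}\mathrm{kl}(\theta_j\|\theta_j-t_j).\tag{7}$$

If $\theta_j=1$, the summand is $-\log(1-t_j)\le t_j+\delta^2$. If $\theta_j<1$, it is

$$\int_0^{t_j}\frac{s\,ds}{(\theta_j-s)(1-\theta_j+s)}\le\frac{\delta^2}{\theta_j(1-\theta_j)} .$$

Thus only $g-1$ terms are of first order. Their sum is $\sum_{s=1}^{g-1}t_{sq}=h^T(c\mathbf 1-\tau)$, where $h$ is the nonincreasing staircase. Using $G(\Sigma_k)-\Phi(u_k)\le d$, Lemma 2 and (6), we obtain

$$\Delta_k\le A\sqrt d+\Big(1+\frac g8+\frac{n(g-1)}4+\frac{mn}2(1+\log q)\Big)d .$$

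Since $g\le\min\{n,m/2\}$ and $mn\ge6$, the first three terms in parentheses sum to at most $1+ng/4\le mn/2$. □

**Convergence result.** We can now prove (2).

**Theorem 1.** *Suppose that $G$ is bounded below. For every $\Sigma_0\succ0$ and every $k$ with $\Delta_k>0$,*

$$k\le\frac{A^2}{\Delta_k}+B\log\frac{\Delta_0}{\Delta_k}+nq^2\Delta_0 .$$

*Proof.* Let $\psi(x)=A^2/x^2+B/x+nq^2$. We claim that $d_j\psi(\Delta_j)\ge1$ for all $j<k$. This is clear if $d_j>1/(nq^2)$ or $\Delta_j\le Bd_j/2$. Otherwise Lemma 5 gives $(\Delta_j-Bd_j/2)^2\le A^2d_j$. Hence $\Delta_j^2\le A^2d_j+Bd_j\Delta_j$, and the claim again holds.

Since $\psi$ is decreasing and $d_j=\Delta_j-\Delta_{j+1}$,

$$k\le\sum_{j<k}d_j\psi(\Delta_j)\le\int_{\Delta_k}^{\Delta_0}\psi(x)\,dx .$$

Evaluating the integral completes the proof. □

**Corollary 1.** *Suppose that $\Delta_0\le D<\infty$.*

*(a) If $g\ge2$, then $\Delta_k\le A^2/k+\mathcal O(k^{-2}\log k)$ as $k\to\infty$, with constants depending only on $m$, $n$ and $D$.*

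*(b) If $g=1$, then a minimizer exists, and for all $k\ge 0$,*

$$\Delta_k\le\Delta_0\exp\Big(-\frac{k-nm^2\Delta_0}{mn(2+\log m)}\Big),\qquad \frac{\ell_{k+1}^2}{2+\ell_{k+1}}\le2m(1+\log m)\,\Delta_k .$$

*Proof.* (a) If $\Delta_k>A^2/k$, Theorem 1 gives $A^2/\Delta_k\ge k-B\log(Dk/A^2)-nq^2D$.

(b) The first inequality is Theorem 1 with $A=0$. For a proper nonzero subspace $V$, the number $m\dim V/n$ is not an integer. The subspace condition is therefore strict, and a minimizer exists. Its weights $u_i^\star=-\log(x_i^T(\Sigma^\star)^{-1}x_i)$ satisfy $S(u^\star)=\Sigma^\star$ and $\tau(u^\star)=c\mathbf 1$.

For $a\ge0$, the function $\log(1+\theta(e^a-1))-\theta a$ has second derivative at least $\theta(1-\theta)e^{-a}$. So it is at least $\theta(1-\theta)(a-1+e^{-a})\ge\theta(1-\theta)a^2/(2+a)$. Put $\omega=\operatorname{osc}y=\sum_ja_j$. Lemma 3, Lemma 4 with $t=0$, Cauchy–Schwarz and (6) give

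$$\Phi(u^\star+y)-G^\star\ge\frac{\sum_j\theta_j(1-\theta_j)a_j^2}{2+\omega}\ge\frac{\omega^2}{2m(1+\log m)(2+\omega)}.\tag{8}$$

Take $y=u_k-u^\star$. The left side is at most $\Delta_k$, and $\ell_{k+1}\le\omega$ because $\Sigma_{k+1}=S(u_k)$. □

### 4.2 A rate that does not depend on the sample size

**Preliminaries.** Suppose that a minimizer exists. Scale it so that

$$e^{-\ell/2}\Sigma^\star\preceq\Sigma_k\preceq e^{\ell/2}\Sigma^\star\tag{9}$$

holds for $k=0$. The map in (1) is order-preserving and homogeneous, so (9) then holds for all $k$, as in Cederberg (2026, Lemma 3). Let $u^\star$ be the weights of $\Sigma^\star$ and let $y_k=u_k-u^\star$. Then $\|y_k\|_\infty\le\ell/2$.

**Convergence result.**

**Theorem 2.** *If a minimizer exists, then for all $k\ge0$,*

$$\Delta_k\le\frac{n\ell^2}{4(k+2)}.\tag{10}$$

*Moreover, for all integers $1\le s\le N$,*

$$\Delta_{N+s+1}\le\Big(1+\frac{3(1+\ell)}s\Big)\frac{n\ell^2}{16N}.\tag{11}$$

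*In particular, $\Delta_k\le(1+o(1))\,n\ell^2/(16k)$ as $k/(1+\ell)\to\infty$, uniformly in $m$, $n$ and the sample.*

*Proof.* We prove (10) here and the rest in Appendix A. We may assume that the gaps involved are positive.

First normalize so that $\Sigma^\star=I$ and $\|x_i\|_2=1$. Then $c\sum_ix_ix_i^T=I$. Jensen's inequality, followed by Hoeffding's lemma for the logarithms of the eigenvalues of $\Sigma_0^{-1}$, gives

$$\Delta_0\le\log\det\Sigma_0+n\log\big(\mathbf{Tr}(\Sigma_0^{-1})/n\big)\le n\ell^2/8 .$$

Next normalize instead so that $\Sigma_k=I$ and $\|x_i\|_2=1$. Jensen's inequality gives $\log(x_i^T(\Sigma^\star)^{-1}x_i)\ge-x_i^T(\log\Sigma^\star)x_i$. By (9),

$$\Delta_k\le\mathbf{Tr}\big((M_k-I)\log\Sigma^\star\big)\le\frac\ell2\|M_k-I\|_*,$$

where $\|\cdot\|_*$ is the trace norm. Similarly, convexity of $\Phi$ shows that $E_k=\Phi(u_k)-G^\star$ is at most $(\ell/2)\|\tau_k-c\mathbf 1\|_1$.

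Apply Pinsker's inequality to the eigenvalues of $M_k$ and to $\tau_k$, both of which sum to $n$. By Lemma 1,

$$\Delta_k-E_k\ge\frac{\|M_k-I\|_*^2}{2n}\ge\frac{2\Delta_k^2}{n\ell^2},\qquad E_k-\Delta_{k+1}\ge\frac{\|\tau_k-c\mathbf 1\|_1^2}{2n}\ge\frac{2E_k^2}{n\ell^2}.$$

Each half-step therefore raises the reciprocal of the gap by at least $2/(n\ell^2)$. Hence $1/\Delta_k\ge(8+4k)/(n\ell^2)$. □

Since $R^2\ge\ell^2/2$, the bound (10) is smaller than (3) by a factor of at least $16C\ge4$, for every sample and every $k$. For fixed $n$, this factor grows like $\kappa/\log^2\kappa$.

The two theorems can be combined. The condition number then contributes only an additive delay, which does not depend on the target accuracy.

**Corollary 2.** *If a minimizer exists, the term $nq^2\Delta_0$ in Theorem 1 can be replaced by $nq\ell$.*

*Proof.* Let $s=\lfloor nq\ell/2\rfloor$. The claim is trivial for $k\le s$. Otherwise apply Theorem 1 starting from $\Sigma_s$, and note that $s+nq^2\Delta_s\le nq\ell$ by (10). □

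### 4.3 Lower bounds

The following theorem is proved in Appendix B.

**Theorem 3.**

*(a) Fix $m>n\ge2$ and $D>0$. Let $W_k$ be the supremum of $\Delta_k$ over samples in general position with $\Sigma_0=I$ and $\Delta_0\le D$. Then*

$$\lim_{k\to\infty}kW_k=\frac{n(g^2-1)}{12}.$$

*(b) For even $n$ and $k\ge\ell>2$, there are a sample, of size depending on $n$, $k$ and $\ell$, and a start with $\ell_0=\ell$ such that*

$$\Delta_k\ge\Big(1-\frac{\ell^2}{k^2}\Big)\frac{n(\ell-2)^2}{16k}.$$

*(c) If $g\ge2$, there are samples in general position with arbitrarily large $\Delta_0$ and $\Delta_k\ge\Delta_0-12k/(nq^2)$ for all $k$.*

*(d) If $n$ is odd and $m\equiv2\pmod n$, so that $g=1$, there is a sample with the following property. For each $k$, there are starts with arbitrarily small $\Delta_0>0$ and $\Delta_k\ge(1-5/(mn))^{2k+2}\Delta_0$.*

Parts (a) and (b) show that the constants $n(g^2-1)/12$ and $1/16$ are optimal. By (c), halving the gap can take $nq^2\Delta_0/24$ steps, which matches the last term of (2). By (d), the middle term cannot be improved in general by more than a factor $\mathcal O(\log m)$.

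## 5 CONCLUSIONS

We have found the worst-case asymptotic rate of Tyler's iteration for every sample size $m$ and dimension $n$ with $m>n\ge2$. It is $n(g^2-1)/(12k)$ when $g=\gcd(m,n)\ge2$, and it is linear when $g=1$. The reason is visible in (7): a group of $j$ points contributes to the gap at first order only if $nj/m$ is an integer. Uniformly in the sample size, the optimal dependence on the condition number is $\log^2\kappa$. We have not determined whether the factor $\log q$ in $B$ is necessary, and we have not treated the regularized iteration.

## A OMITTED PROOFS - THE CONSTANT 1/16

We prove (11). The gain over (10) comes from the monotonicity of $d_k$. Monotonicity of the gradient norm plays the same role in the tight bound for gradient descent (Drori and Teboulle, 2014), as proved by Teboulle and Vaisbourd (2023).

In this appendix, $\langle a,b\rangle=c\,a^Tb$, and $\|\cdot\|$ is the associated norm. Let $\rho_j=\log r_j=y_j-y_{j+1}$, so that $\|\rho_j\|_\infty\le\ell$. Lemma 1 has two consequences.

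- The vector $r_j-\mathbf 1-\rho_j$ is nonnegative, and $\langle r_j-\mathbf 1-\rho_j,\mathbf 1\rangle=\mathrm{KL}(c\mathbf 1\|\tau_j)\le d_j$.
- Since $t^2\le(1+|t|)\,t(e^t-1)$ for all real $t$, we have $\|\rho_j\|^2\le(1+\ell)d_j$.

By convexity of $\Phi$,

$$\Delta_{j+1}\le\langle r_j-\mathbf 1,y_j\rangle\le\langle\rho_j,y_j\rangle+\frac\ell2d_j\le\frac{\|y_j\|^2-\|y_{j+1}\|^2}2+\Big(\ell+\frac12\Big)d_j .$$

Put $k=N+s$ and sum over $s\le j<k$. We have $\|y_s\|^2\le n\ell^2/4$, and $\Delta_{j+1}\ge\Delta_{k+1}+(k-j)d_k$ by Lemma 1. Thus

$$N\Delta_{k+1}+\frac{N^2d_k+\|y_k\|^2}2\le\frac{n\ell^2}8+\Big(\ell+\frac12\Big)\Delta_s .$$

On the other hand, (5) with $h=y_k$ gives

$$N\Delta_{k+1}\le N\sqrt{d_k\big(\|y_k\|^2+\ell^2\delta_k/8\big)}\le\frac{N^2d_k+\|y_k\|^2}2+\frac{\ell^2\delta_k}{16}.$$

By (10), $\Delta_s\le n\ell^2/(4s)$. Also $d_k\le\Delta_s/N\le n\ell^2/(4s^2)$, so $\delta_k\le n\ell/(4s)$ by Lemma 2. Combining these bounds yields

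$$2N\Delta_{k+1}\le\frac{n\ell^2}8\Big(1+\frac{2\ell+1}s+\frac\ell{8s}\Big),$$

which implies (11). For the last claim of Theorem 2, take $s=\lceil\sqrt{k(1+\ell)}\,\rceil$ and $N=k-s-1$ in (11). □

## B OMITTED PROOFS - LOWER BOUNDS

We use two facts.

1. For fixed $k$ and $\Sigma_0=I$, both $G(\Sigma_k)$ and $d_k$ are continuous in the sample. As an infimum of continuous functions, $G^\star$ is upper semicontinuous. Hence $\Delta_k$ is lower semicontinuous.
2. A positive semidefinite matrix with integer trace $j$ and rank at most $j$ is a sum of $j$ matrices $xx^T$ with $\|x\|_2=1$. This is a special case of the Schur–Horn theorem.

### B.1 Proof of Theorem 3(a)

Corollary 1 gives $\limsup_kkW_k\le A^2$ and settles the case $g=1$. Let $g\ge2$. We construct one sample with $k\Delta_k\to A^2$ and then perturb it.

**The sample.** Choose $z_1,\dots,z_q\in\mathbf R^p$, any $p$ of which are independent. In $\mathbf R^n=\mathbf R^g\otimes\mathbf R^p$, form $g$ blocks of $q$ points by setting $x_{s,i}=e_s\otimes z_i$, except that

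$$x_{s,q}=e_s\otimes z_q+e_{s-1}\otimes z_1\qquad(2\le s\le g).$$

Let $h$ be the staircase equal to $(g+1)/2-s$ on block $s$.

By the Cauchy–Binet formula,

$$e^{\Phi(u)}=\sum_Jc^n\det(X_J)^2\exp\big((\mathbf 1_J-c\mathbf 1)^Tu\big),$$

where $J$ ranges over the bases in the sample and $X_J$ has those points as columns. Call $J$ *balanced* if it has $p$ points in every block. Split the sum as $P_0(u)+P_1(u)$, where $P_0$ collects the balanced bases.

For balanced $J$, the matrix $X_J$ is block triangular. So $P_0(u)=\prod_sF(u^{(s)})$, where $u^{(s)}$ is the restriction of $u$ to block $s$ and

$$F(w)=\sum_{|K|=p}c^p\det(Z_K)^2\exp\big((\mathbf 1_K-c\mathbf 1)^Tw\big).$$

If $K$ indexes the $p$ largest entries of $w$, the exponent is at least $\operatorname{osc}(w)/q$. This follows by summation by parts, since $\min\{j,p\}-cj\ge1/q$ for $0<j<q$. Hence $F(w)\ge\gamma e^{\operatorname{osc}(w)/q}$ for some $\gamma>0$. In particular, $G^\star$ is finite.

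A basis $J$ has $b_s\le sp$ points in the first $s$ blocks, and

$$(\mathbf 1_J-c\mathbf 1)^Th=\sum_{s<g}(b_s-sp).$$

This is zero for balanced $J$ and negative otherwise. Thus $e^{\Phi(u+th)}\to P_0(u)$ as $t\to\infty$, and so $P_0\ge e^{G^\star}$ everywhere.

**The blocks separate.** Run the iteration from any start. Since $P_0(u_k)\le e^{\Phi(u_0)}$, the oscillation of $u_k$ within each block stays bounded. By Corollary 1(a),

$$P_1(u_k)\le e^{G^\star}(e^{\Delta_k}-1)=\mathcal O(1/k).$$

For $s<g$, take the first $p$ points of every block and replace $x_{s,1}$ by $x_{s+1,q}$. The result is an unbalanced basis. Its term in $P_1(u_k)$ is at least a positive constant times $\exp(\bar u_{k,s+1}-\bar u_{k,s})$, where bars denote block averages. Therefore $\bar u_{k,s}-\bar u_{k,s+1}\ge\log k-\mathcal O(1)$. Summation by parts gives

$$c\,h^Tu_k=p\sum_{s=1}^{g-1}\frac{s(g-s)}2(\bar u_{k,s}-\bar u_{k,s+1})\ge A^2\log k-\mathcal O(1).\tag{12}$$

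**Separation forces a large gap.** By Lemmas 1 and 2,

$$c\,h^T(u_{j+1}-u_j)=-h^T(\tau_j-c\mathbf 1)+c\,h^T(r_j-\mathbf 1-\log r_j)\le A\sqrt{d_j}+gd_j .$$

Sum this inequality, and use

$$\sum_jd_j\le\Delta_0,\qquad 2A\sqrt{d_j}\le jd_j+\frac{A^2}j,\qquad \sum_{j=1}^kjd_j\le\sum_{j=1}^k\Delta_j .$$

With (12), we obtain $\sum_{j=1}^k\Delta_j\ge A^2\log k-\mathcal O(1)$.

The series $\sum_j(A^2/j-\Delta_j)$ thus has partial sums that are bounded above. Its negative terms are summable by Corollary 1(a), so it converges. For fixed $\eta>0$, monotonicity of the gaps now gives

$$\eta k\Delta_k\ge\sum_{k<j\le(1+\eta)k}\Delta_j\ \longrightarrow\ A^2\log(1+\eta).$$

Letting $\eta\to0$ and using Corollary 1(a) shows that $k\Delta_k\to A^2$.

**General position.** Choose $k_0$ with $d_{k_0}<1/(nq^2)$ and $A\sqrt{d_{k_0}}+Bd_{k_0}/2<D$. Normalize so that $\Sigma_{k_0}=I$. By continuity and Lemma 5, every nearby sample has initial gap below $D$ when started at $I$. Samples in general position are dense, so lower semicontinuity shows that $W_k$ is at least the gap $\Delta_{k_0+k}$ of our sample. Hence $\liminf_kkW_k\ge A^2$. □

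### B.2 Proof of Theorem 3(b)

Let $\theta\in(0,1)$ be rational. In the plane, put a fraction $(1-\theta)/2$ of the points at $(1,0)$ and a fraction $(1+\theta)/4$ at each of $(\pm\sqrt\theta,1)$. Then $I$ is a fixed point of (1), and diagonal matrices remain diagonal. For $\Sigma_k=\mathbf{diag}(a_k,b_k)$ and $\zeta_k=a_k/b_k$, substitution gives

$$\zeta_{k+1}=\beta\zeta_k+1-\beta,\qquad \beta=\frac{1-\theta}{1+\theta},\qquad \Delta_k=\theta\log\zeta_k+(1+\theta)\log\frac{1+\theta/\zeta_k}{1+\theta}.$$

Start from $\zeta_0=e^\ell$. Since $\zeta_k\ge\beta^ke^\ell$ and $\log(1/\beta)\le2\theta/(1-\theta^2)$,

$$\Delta_k\ge\theta\Big(\ell-2-\frac{2k\theta}{1-\theta^2}\Big).$$

At $\theta=(\ell-2)/(4k)$, the right side strictly exceeds $(1-\ell^2/k^2)(\ell-2)^2/(8k)$. The same is therefore true for a nearby rational $\theta$. Taking the orthogonal sum of $n/2$ copies multiplies the gap by $n/2$ and preserves $\ell_0$. □

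### B.3 Proof of Theorem 3(c)

Since $p\le n/2$, there is an integer $\nu\in[n/4,3n/4]$ with $q\nu\equiv-1\pmod p$. Put $\theta=1/q$ and $j=(q\nu+1)/p$, so that $cj=\nu+\theta$. As $c<1$, we have $j\ge\nu+1$ and $m-j\ge n-\nu$.

Choose $j$ unit vectors in $\mathbf R^\nu$, and $m-j$ in its orthogonal complement, whose outer products sum to a multiple of the identity on each subspace. Then

$$G\big(\mathbf{diag}(aI_\nu,bI_{n-\nu})\big)=-\theta\log(a/b),$$

so $G^\star=-\infty$. Starting from $I$,

$$d_0=\theta\log\frac{1+\theta/\nu}{1-\theta/(n-\nu)}<\theta^2\Big(\frac1\nu+\frac2{n-\nu}\Big)\le\frac{12}{nq^2}.$$

Along samples in general position converging to this one, $\Delta_0\to\infty$, while the bound on $d_0$ eventually holds. Lemma 1 gives $\Delta_k\ge\Delta_0-kd_0$. □

### B.4 Proof of Theorem 3(d)

Let $\nu=(n-1)/2$ and $\theta=1/m$. Then $j=(m\nu+1)/n$ is an integer and $cj=\nu+\theta$. As before, $j\ge\nu+1$ and $m-j\ge n-\nu$. Choose unit vectors with

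$$c\sum_{i\le j}x_ix_i^T=Q:=\mathbf{diag}(I_\nu,\theta,0),\qquad c\sum_{i>j}x_ix_i^T=I-Q .$$

Then $\tau(0)=c\mathbf 1$, so $u=0$ minimizes $\Phi$.

Let $\lambda$ be the smallest eigenvalue of $\nabla^2\Phi(0)/c$ on $\mathbf 1^\perp$, and let $w$ be a corresponding unit eigenvector. By (8), $\lambda>0$. Testing with $\mathbf 1_{\{1,\dots,j\}}-(j/m)\mathbf 1$ gives

$$\lambda\le\frac{\mathbf{Tr}(Q-Q^2)}{cj(1-j/m)}=\frac{n\theta(1-\theta)}{(\nu+\theta)(n-\nu-\theta)}\le\frac{4n}{m(n^2-1)}<\frac5{mn}.$$

The weight update $u\mapsto u-\log(\tau(u)/c)$ has derivative $I-\nabla^2\Phi(0)/c$ at its fixed point $0$. Starting from $\Sigma_0=S(tw)$, we therefore have $u_k=(1-\lambda)^{k+1}tw+\mathcal O(t^2)$ for fixed $k$. By Lemma 1,

$$\Delta_0\le\Phi(tw)-\Phi(0)=\tfrac12c\lambda t^2+\mathcal O(t^3),$$

$$\Delta_k\ge\Phi(u_k)-\Phi(0)=\tfrac12c\lambda t^2(1-\lambda)^{2k+2}+\mathcal O(t^3).$$

The claim follows for all sufficiently small $t>0$. □
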